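# A Frequency-Doubling Cascade Limits the Directly Discretized Heavy-Ball ODE in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Uribe, Mokhtari and Jadbabaie solve strongly convex problems over networks by applying an order-$s$ Runge–Kutta integrator to the heavy-ball ODE of the dual. After $N$ steps their dual gap is $O(N^{-2s/(s+1)})$, but their bound on the primal gap is only $O(N^{-s/(s+1)})$. They ask whether the proof or the discretization is responsible. We show that the loss is already present in the ODE. For every explicit Runge–Kutta integrator, every connected graph with at least two nodes and every large $N$, we construct an instance of dimension $O(\log N)$ that attains all three of their primal rates up to constant factors. The instance depends on $N$. Its strong convexity and Lipschitz constants do not, nor do the bounds on its dual derivatives of each order $d\ge2$. Thus, with the analyzed step size, the worst-case consensus error and primal gap of the last iterate are larger than those of dual gradient descent. Averaging the second half of the iterates squares both rates.

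## I. Introduction

Integrating a continuous-time model with a standard numerical method is an appealing way to design accelerated algorithms. Zhang, Mokhtari, Sra and Jadbabaie [2] showed that it works for convex functions with bounded higher derivatives. Zhang, Uribe, Mokhtari and Jadbabaie [1] applied it to the dual of a consensus problem. Their passage from the dual gap to the primal gap loses a square root, and they leave open whether this is an artifact of the analysis or of the discretization.

There is reason to expect an artifact. On a quadratic dual, a mode of frequency $\omega$ decays like $(\omega t)^{-5/2}$, by the Bessel function solutions in [4]. The dual gradient, which controls the consensus error and the primal gap, is then $O(t^{-2})$. A gradient of order $1/t$ requires a constant fraction of the allowed energy $t^{-2}$ to sit at frequencies of order one. Friction drains those frequencies first, and the derivative bounds exclude sharp walls that could excite them again.

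Our main result is that resonance can refill them. We build a convex potential with $O(\log N)$ oscillators, each twice as fast as the one before. A slow variable switches on one cubic coupling after another, and each coupling passes almost all the oscillation energy to the next oscillator. Under uniform versions of the assumptions of [1], this has the following consequences.

- With the analyzed step size, the three primal bounds of [1] are tight in $N$ (Theorem 6).
- No small constant step size improves the worst-case consensus error or primal gap of the last iterate beyond order $N^{-1-1/(s+1)}$, once the integration time exceeds a fixed constant (Theorem 6).
- The exact ODE has worst-case primal gap $\Omega(1/T)$ at time $T$ (Corollary 7).
- In dimension $O(\log^2N)$, the consensus error and the distance to the optimum are this large at every iterate. Here the Lipschitz constant, which does not enter these two upper bounds, may depend on $N$ (Theorem 8).

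Sections II and III recall the method and reduce the question to one convex potential. Section IV constructs the potential, and Section V proves the lower bounds. Section VI shows that averaging removes the square-root loss. Section VII concludes.

**Related work.** For convex functions with Lipschitz gradient, gradient descent reaches gradient norm $O(1/N)$ [3]. Taylor, Hendrickx and Glineur [5] observed numerically that the last iterate of Nesterov's method does no better. Kim and Fessler [6] proved this for the optimized gradient method. The best iterate of Nesterov's method achieves $O(N^{-3/2})$ [7], and Du [8] found the exact worst case over queried points, using a piecewise quadratic function of dimension $N-4$. Ma and Zhang [9] use Huber chains to bound the function values of the classical heavy-ball recursion from below. These results concern other algorithms, and piecewise quadratic examples violate the derivative bounds needed in [1], [2].

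The heavy-ball cycles of Goujaud, Taylor and Dieuleveut [10] can be given small higher derivatives by a dilation, which enlarges the initial error. Orvieto [11] shows that this matters: when the derivatives and the initial error are both bounded, the heavy-ball method has better rates on strongly convex functions. Our lower bounds hold with both bounded.

The transfer mechanism is second-harmonic generation, whose explicit solution is due to Armstrong, Bloembergen, Ducuing and Pershan [12]. Our averaged equations form a dyadic shell model as in [13]. Moving energy through a designed sequence of resonances or gates is an idea from [14], [15]. Our contribution is to realize such a cascade in a convex potential with uniformly bounded derivatives, under friction and discretization. Primal recovery by averaging is classical [16].

| | Dual gradient descent | Last iterate [1] | Last iterate, this work | Tail average, this work |
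|---|---|---|---|---|
| $\lVert\sqrt{\mathbf L}\mathbf x\rVert$ | $O(N^{-1})$ | $O(N^{-\frac s{s+1}})$ | $\Omega(N^{-\frac s{s+1}})$ | $O(N^{-\frac{2s}{s+1}})$ |
| $\lVert\mathbf x-\mathbf x^*\rVert^2$ | $O(N^{-1})$ | $O(N^{-\frac{2s}{s+1}})$ | $\Omega(N^{-\frac{2s}{s+1}})$ | $O(N^{-\frac{2s}{s+1}})$ |
| $F(\mathbf x)-F(\mathbf x^*)$ | $O(N^{-1})$ | $O(N^{-\frac s{s+1}})$ | $\Omega(N^{-\frac s{s+1}})$ | $O(N^{-\frac{2s}{s+1}})$ |

*Table I. Worst-case rates under Assumptions 1–4, with step size (3) in the last three columns.*

**Notation.** Norms are Euclidean, or the induced operator norms for derivatives. We identify $\mathbb C$ with $\mathbb R^2$, and $\nabla_z$ is the real gradient written as a complex number. The conjugate of $f$ is $f^*$. Positive constants $c,C,C_d$ may change from line to line and never depend on $N$, the step size or the dimension. We write $a\asymp b$ for $cb\le a\le Cb$.

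## II. Problem Formulation

Fix a connected undirected graph with $n\ge2$ nodes and Laplacian $L$, and let $\lambda=\lambda_{\max}(L)$. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$. With $\mathbf L=L\otimes I_p$, the problem is
$$\min_{\mathbf x}\ F(\mathbf x)=\sum_{i=1}^nf_i(x_i)\qquad\text{subject to }\sqrt{\mathbf L}\,\mathbf x=0 .$$
Its solution is $\mathbf x^*$. The dual function is $\varphi(\mathbf y)=F^*(\sqrt{\mathbf L}\mathbf y)$, with minimum-norm minimizer $\mathbf y^*$.

Fix an explicit Runge–Kutta (RK) integrator of order $s\ge1$. The method of [1] applies $N$ steps of size $h$ to
$$\dot{\mathbf y}=\mathbf v,\qquad \dot{\mathbf v}=-\tfrac5t\mathbf v-4\nabla\varphi(\mathbf y),\qquad \dot t=1, \tag{1}$$
starting from $(\mathbf y,\mathbf v,t)=(0,0,1)$. Its primal iterates are $\mathbf x_k=\nabla F^*(\sqrt{\mathbf L}\mathbf y_k)$, so $\nabla\varphi(\mathbf y_k)=\sqrt{\mathbf L}\mathbf x_k$. We write $t_k=1+kh$ and $T=t_N$.

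We use three standard facts about RK integrators [17]. Their weights sum to one. They commute with affine changes of variables. Their local error is $O(h^{s+1})$, with a constant that depends only on the integrator and on local bounds for the vector field and its first $s+1$ derivatives.

## III. Dual Domain Representation

The following assumptions make explicit the quantities on which the constants in [1] depend.

**Assumption 1.** Each $f_i$ is $C^\infty$ and $\mu$-strongly convex on $\mathbb R^p$.

**Assumption 2.** For every $d\ge2$, $\|\nabla^df_i^*\|\le\Lambda_d$ on $\mathbb R^p$.

**Assumption 3.** $\|\nabla F(\mathbf x^*)\|\le M$.

**Assumption 4.** $\|\nabla F(\mathbf x)\|\le M(1+\|\mathbf x-\mathbf x^*\|)$ for all $\mathbf x$.

They imply the assumptions of [1], where the Lipschitz condition is imposed on a ball whose radius is bounded in terms of $\mu$, $M$ and the graph. As in [1], no uniform upper bound on $\nabla^2F$ is assumed. Convexity and the identities $\nabla F(\mathbf x^*)=\sqrt{\mathbf L}\mathbf y^*$ and $\nabla F(\mathbf x_k)=\sqrt{\mathbf L}\mathbf y_k$ give
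$$F(\mathbf x)-F(\mathbf x^*)\ge\langle\mathbf y^*,\sqrt{\mathbf L}\mathbf x\rangle,\qquad F(\mathbf x_k)-F(\mathbf x^*)\le\langle\mathbf y_k,\sqrt{\mathbf L}\mathbf x_k\rangle. \tag{2}$$

The known guarantee is as follows. Under Assumptions 1–3, let
$$h=h_0N^{-1/(s+1)}, \tag{3}$$
where $h_0>0$ is fixed and small enough in terms of the constants, the graph and the integrator. Proposition 7 of [2], in the form used in [1], gives
$$\|\mathbf y_k\|+t_k\|\mathbf v_k\|+t_k^2\big(\varphi(\mathbf y_k)-\varphi(\mathbf y^*)\big)\le C\qquad(0\le k\le N). \tag{4}$$
Consequently $\|\sqrt{\mathbf L}\mathbf x_k\|$, $\|\mathbf x_k-\mathbf x^*\|$ and $F(\mathbf x_k)-F(\mathbf x^*)$ are $O(1/t_k)$, and $T\asymp N^{s/(s+1)}$. The pseudocode in [1] prints a different exponent for $h$, but (3) is the step size of the theorem it invokes. Our lower bounds allow either choice.

We first show that a general convex potential can be placed on any graph.

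**Lemma 1.** *Let $\Psi\in C^\infty(\mathbb R^p)$ have positive definite Hessian, superlinear growth, $\nabla\Psi(0)=0$, and $\|\nabla^d\Psi\|\le C_d$ for $d\ge2$. Let $\|w_0\|\le2$, and let $w_k$ be the RK iterates for*
$$\ddot w+\tfrac5t\dot w+\nabla\Psi(w)=0,\qquad w(1)=w_0,\quad\dot w(1)=0 .$$
*There is an instance satisfying Assumptions 1–3, with constants depending only on $(C_d)$ and the graph, such that*
$$\|\mathbf x_k-\mathbf x^*\|=\frac{\|\sqrt{\mathbf L}\mathbf x_k\|}{\sqrt\lambda}=\frac{\|\nabla\Psi(w_k)\|}{4\lambda},\qquad F(\mathbf x_k)-F(\mathbf x^*)\ge-\frac{\langle w_0,\nabla\Psi(w_k)\rangle}{4\lambda}.$$
*If $\|w\|\le C(1+\|\nabla\Psi(w)\|)$ for all $w$, Assumption 4 holds as well, with $M$ depending also on $C$.*

*Proof.* Let $e$ be a unit eigenvector of $L$ for $\lambda$, so $\sum_ie_i=0$. Set
$$f_i^*(y)=\frac{e_i^2}{4\lambda}\Psi\Big(w_0+\frac y{e_i}\Big)\ \text{ if }e_i\ne0,\qquad f_i^*(y)=\tfrac12\|y\|^2\ \text{ otherwise}.$$
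The map $\nabla\Psi$ is a diffeomorphism, so each $f_i$ is $C^\infty$. Assumption 2 is immediate, and its case $d=2$ gives strong convexity. We have $\nabla f_i(0)=-e_iw_0$. These vectors sum to zero, so $\mathbf x^*=0$ and Assumption 3 holds. Assumption 4 follows from $\nabla f_i(x)=e_i[(\nabla\Psi)^{-1}(4\lambda x/e_i)-w_0]$ for $e_i\neq0$.

The variable $\hat{\mathbf y}=\sqrt{\mathbf L}\mathbf y$ is driven by the force $-4\mathbf L\nabla F^*(\hat{\mathbf y})$. At $\hat{\mathbf y}=e\otimes(w-w_0)$ this force is $-e\otimes\nabla\Psi(w)$. Hence all stages keep this form, and $\mathbf x_k=e\otimes\nabla\Psi(w_k)/(4\lambda)$. This gives the equalities. The inequality is convexity of $F$ at $0$. ∎

## IV. Construction

We use the rescaled time $\tau=t/T$. For $\Psi=U/T^2$, the equation in Lemma 1 becomes
$$w''+\tfrac5\tau w'+\nabla U(w)=0. \tag{5}$$
It starts at $\tau_0=1/T$ and is integrated with step $\eta=h/T$.

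### A. The clock

Let $\bar u$ solve $\bar u''+\frac5\tau\bar u'+\bar u=0$ with $\bar u(0)=1$ and $\bar u'(0)=0$. Integrating $(\tau^5\bar u')'=-\tau^5\bar u$ gives
$$\tfrac{11}{12}\le\bar u\le1,\qquad-\tfrac\tau6\le\bar u'\le-\tfrac\tau7\qquad(0\le\tau\le1). \tag{6}$$
A coordinate $u$ that follows $\bar u$ can therefore act as a clock. Fix three $C^\infty$ functions:

- a concave $\Sigma:[-4,4]\to[\frac14,1]$, with $\Sigma=1$ for $u\ge\bar u(\frac14)$ and $\Sigma''<0$ for $u<\bar u(\frac14)$;
- a bump $\chi\ge0$ with support in $(0,1)$ and integral one;
- a compactly supported $\Gamma:\mathbb C^2\to\mathbb R$, with $\Gamma(a,b)=\operatorname{Re}(a^2\bar b)$ on the unit ball.

### B. The chain of oscillators

The parameters are a large integer $J$, a small $\kappa\in(0,1]$ and an integer $m>2J$. Only $m$ will grow with $N$. Put $K=m-J$, and for $J\le j\le K$ let
$$\Omega_j=2^j,\qquad\ell_j=\min\{j,m-j\},\qquad\rho_j=\kappa\ell_j^{-7}.$$
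Note that $\ell_j\ge J$ and that each value of $\ell_j$ occurs at most twice.

Starting at $\bar u(\frac3{10})$ and moving left, lay down adjacent half-open intervals $I_J,\dots,I_{K-1}$ of lengths $\ell_j^{-2}$. Their total length is at most $2/(J-1)$, so for large $J$ they lie in $[\bar u(\frac25),\bar u(\frac3{10})]$. Let $\chi_j$ be $\chi$ transported affinely to $I_j$.

To excite the first oscillator, take the complex solution of $\zeta''+\frac5\tau\zeta'+\Omega_J^2\zeta=0$ with
$$\zeta'=i\Omega_J\zeta,\qquad2\tau^{5/2}\zeta'=1\qquad\text{at }\tau=\tfrac15. \tag{7}$$
Multiply it by a smooth function that vanishes for $\tau\le\frac18$ and equals one for $\tau\ge\frac17$, and call the product $\zeta$ again. By (6), the formula
$$B(\bar u(\tau))=\zeta''+\tfrac5\tau\zeta'+\Omega_J^2\zeta$$
defines a smooth function $B$ supported in $[\bar u(\frac17),\bar u(\frac18)]$.

For $w=(u,z_J,\dots,z_K)\in\mathbb R\times\mathbb C^{K-J+1}$ with $\|w\|\le4$, define
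$$
\begin{aligned}
U_m(w)={}&\frac{u^2}2+\sum_{j=J}^K\frac{\Omega_j^2|z_j|^2}{2\Sigma(u)}-\kappa\operatorname{Re}\big(\overline{B(u)}z_J\big)\\
&+\sum_{j=J}^{K-1}\ell_j^{-9/2}\chi_j(u)\,\Omega_j^2\rho_j^2\,\Gamma\Big(\frac{z_j}{\rho_j},\frac{z_{j+1}}{\rho_j}\Big).
\end{aligned} \tag{8}
$$
The real dimension is at most $2m$. The factor $1/\Sigma$ supplies the curvature needed to switch the couplings on and off without losing convexity.

**Lemma 2.** *Let $J$ be large enough, and let $\kappa$ be small enough in terms of $J$. Then $\nabla U_m(0)=0$. On $\|w\|\le4$ we have $\nabla^2U_m\succ0$ and $\|\nabla^dU_m\|\le C_d4^m$ for all $d\ge0$, with $C_d$ independent of $m$.*

*Proof.* The last two terms of (8) vanish near $u=0$, which gives the first claim. The second derivative of $|z|^2/(2\Sigma(u))$ in a direction $(\delta u,\delta z)$ is
$$\frac1\Sigma\Big|\delta z-\frac{\Sigma'}\Sigma z\,\delta u\Big|^2-\frac{\Sigma''}{2\Sigma^2}|z|^2\delta u^2 .$$
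So the first two terms of (8) together have a positive definite Hessian. On the support of $B$ this Hessian is at least the identity. It dominates the Hessian of the third term when $\kappa$ is small.

On $\bigcup_jI_j$ we have $\Sigma''\le-c$. There the Hessian form of the first two terms is at least
$$\delta u^2+c\sum_j\Omega_j^2\big(|\delta z_j|^2+|z_j|^2\delta u^2\big),$$
with $c$ independent of $J$ and $\kappa$. On $I_j$ only coupling $j$ is present. Write $Z=(z_j,z_{j+1})$. The function $\rho_j^2\Gamma(Z/\rho_j)$, its gradient and its Hessian are bounded by $C|Z|^2$, $C|Z|$ and $C$. Also $\|\ell_j^{-9/2}\chi_j\|_{C^2}\le CJ^{-1/2}$. The Hessian form of the coupling is therefore at most $CJ^{-1/2}\Omega_j^2(|\delta Z|^2+|Z|^2\delta u^2)$ in absolute value. This is dominated when $J$ is large.

The derivative bound is clear for the first three terms. The couplings have disjoint supports, and the $d$-th derivative of coupling $j$ is at most
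$$C_d4^j\ell_j^{2d}\rho_j^{-d}\le C_d\kappa^{-d}4^m\,(m-j)^{9d}4^{-(m-j)} .$$
The factor after $4^m$ is bounded in $m-j$. ∎

### C. Extension to the whole space

**Lemma 3.** *Suppose that on $\|w\|\le4$ we have $\nabla^2V\succ0$ and $\|\nabla^dV\|\le C_db$ for all $d\ge0$. Then there is a smooth $\tilde V$ on the whole space, equal to $V$ on $\|w\|\le2$, such that $\nabla^2\tilde V\succ0$, $\|\nabla^d\tilde V\|\le C_d'b$ for $d\ge2$, and $\nabla\tilde V(w)=2C'bw$ for $\|w\|\ge4$. The new constants depend only on $(C_d)$.*

*Proof.* Let $\vartheta$ be smooth, equal to one on $(-\infty,9]$ and zero on $[15,\infty)$. Let $W$ be smooth, convex and nondecreasing, with $W=0$ on $(-\infty,4]$ and $W'=1$ on $[9,\infty)$. Set
$$\tilde V(w)=\vartheta(\|w\|^2)V(w)+C'bW(\|w\|^2).$$
On $\|w\|\le3$ we have added a convex function to $V$. Elsewhere the second term has Hessian $2C'bI$, which dominates for large $C'$. The derivatives of the radial factors have bounds independent of the dimension. ∎

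## V. Lower Bound Analysis

Throughout this section $\tau_k=\tau_0+k\eta\le1$, and
$$\tau_0\le2^{-m},\qquad\eta\le\bar h\tau_0,\qquad\eta^s2^{m(s+1)}\le1, \tag{9}$$
where $\bar h\le1$ is a small constant. We begin with a linear estimate that handles the strong friction near $\tau_0$.

**Lemma 4.** *Let $1\le\omega\le2^m$. Let $X_k$ be the RK approximation of $(z,z')$ for $z''+\frac5\tau z'+\omega^2z=0$, with $X_0=(1,0)$. Define*
$$\|(z,z')\|_\tau^2=(2z+\tau z')^2+(4+\tau^2\omega^2)z^2 .$$
*Then $\|X_k\|_{\tau_k}\le C$, and the stage positions differ from the current position by $O(\bar h)$. If $\omega=1$, then also $\|X_k-(\bar u,\bar u')(\tau_k)\|_{\tau_k}\le C(\bar h^s+\tau_0^2)$. The constants depend only on the integrator.*

*Proof.* Along exact solutions, the squared norm has derivative $-4\tau z'^2-2\tau\omega^2z^2\le0$. Put $\omega_k=\omega+1/\tau_k$, so that $\eta\omega_k\le2\bar h$. Near $\tau_k$ the norm is equivalent to $\tau_k(\omega_k|z|+|z'|)$.

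In the variables $(\omega_kz,z')$ and the time $\omega_k(\tau-\tau_k)$, the equation is linear, and its coefficients have uniformly bounded derivatives of each order near time zero. The step becomes $\eta\omega_k$. Hence the stages have relative displacement $O(\bar h)$, and the local error has norm at most $C(\eta\omega_k)^{s+1}\|X_k\|_{\tau_k}$. Moreover,
$$\sum_k(\eta\omega_k)^{s+1}\le C(\eta^s\omega^{s+1}+\bar h^s)\le C .$$
Since the exact flow does not expand the norm, multiplying the one-step bounds gives $\|X_k\|_{\tau_k}\le C$. For $\omega=1$, the initial distance to $(\bar u,\bar u')$ is $O(\tau_0^2)$. Adding the local errors gives the last claim. ∎

The next proposition is the core of the argument.

**Proposition 5.** *There are $J,\kappa,\varrho,\bar h,m_0,c>0$, depending only on the integrator, for which Lemma 2 applies and the following holds. Let $m\ge m_0$ and assume (9). Apply the integrator to (5) with $U=U_m$, starting at rest from $w_0=(1,0,\dots,0,\xi)$, where $|\xi|\le\varrho$. Then, up to time $1$, all iterates and stages lie in $\|w\|<2$, and $\frac12\le\partial_uU_m(w_k)\le2$. Moreover,*
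$$|\nabla_{z_K}U_m(w_k)|\ge c\,2^m\qquad\text{whenever }\tfrac12\le\tau_k\le1 .$$

*Proof.* We choose $J$ first, then $\kappa$, and then $\varrho,\bar h,m_0$. In Steps 2–4, unnamed constants are independent of all these parameters, except in the final display.

Let $\nu=\Sigma(u)^{-1/2}\in[1,2]$, and define
$$q_j=\frac{\Omega_jz_j}\kappa,\qquad r_j=\frac{z_j'}\kappa,\qquad A_j^\pm=\tau^{5/2}\big(\nu^{-1/2}r_j\pm i\nu^{1/2}q_j\big).$$
The $A_j^\pm$ are the amplitudes of the two senses of rotation. Errors will be measured by $\varepsilon_j=\ell_j^52^{-\ell_j}$, which satisfies $\varepsilon_{j+1}\asymp\varepsilon_j$. From (9),
$$\Omega_j^{-1}\le2^{-\ell_j},\qquad\eta\Omega_j\le2^{-\ell_j},\qquad\eta^s\Omega_j^{s+1}\le2^{-\ell_j}. \tag{10}$$

***Step 1: Excite the first oscillator.*** Let $k_0$ be the first index with $\tau_k\ge\frac15$. Up to $k_0$, replace $\Sigma$ by $1$ and each $\chi_j$ by $0$. We will find that $u>\bar u(\frac14)$ at all stages, so this does not change the iterates.

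The system now decouples. The $z_j$ with $J<j<K$ remain zero. By Lemma 4, $z_K=O(\varrho)$ at all stages, and $A_K^\pm=O(\varrho/\kappa)$ at $k_0$. With $z_J=\kappa\tilde z$, the remaining equations are
$$u''+\tfrac5\tau u'+u=\kappa^2\operatorname{Re}\big(\overline{B'(u)}\tilde z\big),\qquad\tilde z''+\tfrac5\tau\tilde z'+\Omega_J^2\tilde z=B(u).$$

Fix $J$ and let $\kappa$, $\bar h$ and $1/m$ tend to zero. By Lemma 4, until time $\frac1{10}$ the stages of $u$ avoid the support of $B$, so $\tilde z=0$. At that time $(u,u')$ tends to $(\bar u,\bar u')$.

On $[\frac1{10},\frac15]$ the system is smooth and independent of $m$, and for $\kappa=0$ it has the solution $(\bar u,\zeta)$. Convergence of the integrator and continuous dependence show that the iterates, stages and velocities converge uniformly to this solution.

For suitable parameters, all claims of the proposition thus hold up to $k_0$. At $k_0$, the clock error is as small as we wish, and (7) gives
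$$|A_J^+-1|\le0.01,\qquad|A_J^-|\le0.01,\qquad|A_j^\pm|\le\varepsilon_j\quad(j>J). \tag{11}$$

***Step 2: Control the clock and the stages.*** Let $k_1$ be the first index after $k_0$ at which
$$|u-\bar u|+|u'-\bar u'|\le10^{-3},\qquad\sum_j\big(|A_j^+|^2+|A_j^-|^2\big)\le2 \tag{12}$$
fails. If it never fails, let $k_1$ be the last index with $\tau_k\le1$.

Put $g_j=\ell_j^{5/2}\chi_j(u)$, with $g_{J-1}=g_K=0$. Suppose that $u$ is outside the support of $B$ and that $\sum_j(|q_j|^2+|r_j|^2)\le C$. Then $|(z_j,z_{j+1})|\le C\kappa2^{-j}<\rho_j$ for large $J$. So $\Gamma$ is exactly cubic, and (5) reads
$$q_j'=\Omega_jr_j,\qquad r_j'=-\Omega_j\nu^2q_j-\tfrac5\tau r_j-g_j\bar q_jq_{j+1}-g_{j-1}q_{j-1}^2, \tag{13}$$
together with $u''=-\frac5\tau u'-\partial_uU_m$, where
$$\partial_uU_m=u+\kappa^2\Big[\nu\,\partial_u\nu\sum_j|q_j|^2+\sum_j\frac{\partial_ug_j}{2\Omega_j}\operatorname{Re}(q_j^2\bar q_{j+1})\Big]=u+O(\kappa^2). \tag{14}$$

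Consider a step from an index $k_0\le k<k_1$. At every stage and at the endpoint, $(u,u',\tau)$ has moved by $O(\eta)$ and $(q_j,r_j)$ by $O(\eta\Omega_j)$. This follows by induction over the stages. Indeed, such displacements keep $u$ off the support of $B$, by (6) and (12). They keep the sum of squares bounded, by (10). Hence (13) and (14) apply at that stage, with right sides $O(\Omega_j)$ and $O(1)$.

In particular,
$$u_{k+1}=u_k+\eta u_k'+O(\eta^2),\qquad u'_{k+1}=u_k'-\eta\big(\tfrac5{\tau_k}u_k'+u_k\big)+O(\eta^2+\eta\kappa^2).$$
By the discrete Gronwall inequality, the clock error through $k_1$ is at most $C(\eta+\kappa^2)$ plus $C$ times its value at $k_0$. So the first condition in (12) holds through $k_1$. By (6), $u_k-u_{k+1}\asymp\eta$.

***Step 3: Average the oscillations.*** During step $k$, write (13) as
$$(q_j,r_j)'=\Omega_j(r_j,-\nu_k^2q_j)+(0,\phi),$$
where $\phi$ collects the other terms, including $-\Omega_j(\nu^2-\nu_k^2)q_j$. At the start of the step, $\phi=\phi_k=O(\ell_j^{5/2})$. By Step 2, every stage has $\phi=\phi_k+O(\ell_j^5\eta\Omega_j)$.

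The RK step is linear in $(q_j,r_j)_k$ and the stage values of $\phi$. Its homogeneous part differs from the exact rotation by $O((\eta\Omega_j)^{s+1})$. Its forced part is $\eta(0,\phi_k)+O(\ell_j^5\eta^2\Omega_j)$. By (10), both errors are $O(\eta\varepsilon_j)$.

The exact rotation multiplies $A_j^\pm$ by $e^{\pm i\eta\Omega_j\nu_k}$. Updating $\tau$ and $\nu$ in the definition of $A_j^\pm$ adds
$$\eta\Big(\frac5{2\tau}A_j^\pm-\frac{u'\partial_u\nu}{2\nu}A_j^\mp\Big)+O(\eta\varepsilon_j).$$
Friction adds $-\frac{5\eta}{2\tau}(A_j^++A_j^-)$. Set
$$D_j=A_j^+-A_j^-,\qquad\gamma_j=\tfrac14\tau^{-5/2}\nu^{-3/2}g_j,\qquad\beta=\frac5{2\tau}+\frac{u'\partial_u\nu}{2\nu}.$$
Substituting $q_j=\tau^{-5/2}\nu^{-1/2}D_j/(2i)$ in the coupling terms gives
$$A^\pm_{j,k+1}=e^{\pm i\eta\Omega_j\nu_k}\Big[A_j^\pm+\eta\big(\gamma_{j-1}D_{j-1}^2-\gamma_j\bar D_jD_{j+1}-\beta A_j^\mp\big)\Big]_k+O(\eta\varepsilon_j). \tag{15}$$

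Let $\theta_k=\eta\sum_{l=k_0}^{k-1}\nu_l$ and $\alpha_{j,k}^\pm=e^{\mp i\Omega_j\theta_k}A_{j,k}^\pm$. By (15), $\alpha_j^\pm$ changes by $O(\eta\ell_j^{5/2})$ per step. Expand (15) in these variables, using $\Omega_{j+1}=2\Omega_j$. The only increments without a phase factor are
$$\eta\gamma_{j-1}(\alpha_{j-1}^\pm)^2\qquad\text{and}\qquad-\eta\gamma_j\overline{\alpha_j^\pm}\alpha_{j+1}^\pm .$$
The others have the form $\eta H_ke^{ia\Omega_j\theta_k}$, where $a\in\{\pm1,\pm2,\pm4\}$, $|H_k|\le C\ell_j^{5/2}$ and $|H_{k+1}-H_k|\le C\eta\ell_j^5$. To sum them, write
$$\eta e^{ia\Omega_j\theta_k}=E_k\big(e^{ia\Omega_j\theta_{k+1}}-e^{ia\Omega_j\theta_k}\big),\qquad E_k=\frac\eta{e^{ia\eta\Omega_j\nu_k}-1}.$$
Since $\eta\Omega_j\le2^{-J}$, we have $|E_k|\le C/\Omega_j$ and $|E_{k+1}-E_k|\le C\eta/\Omega_j$. Summation by parts bounds the sum over any range of consecutive indices by $C\ell_j^5/\Omega_j\le C\varepsilon_j$.

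We conclude that, for either sign and all $k_0\le k\le k'\le k_1$,
$$\alpha_{j,k'}-\alpha_{j,k}=\eta\sum_{l=k}^{k'-1}\big(\gamma_{j-1}\alpha_{j-1}^2-\gamma_j\bar\alpha_j\alpha_{j+1}\big)_l+O(\varepsilon_j). \tag{16}$$

***Step 4: Follow the cascade.*** Call the set of indices with $u_k\in I_j$ *window $j$*. The clock is decreasing, so the windows are visited in order, and $\gamma_j$ vanishes outside window $j$.

Let $\sigma_k=\eta\sum_{k_0\le l<k}\gamma_{j,l}$. The function $g_j$ has integral $\sqrt{\ell_j}$ and total variation $O(\ell_j^{5/2})$, and $u_k-u_{k+1}\asymp\eta$. Comparison with a Riemann sum gives $\sigma_k\le C\sqrt{\ell_j}$ always, and $\sigma_k\ge c\sqrt{\ell_j}$ once the window is completed.

By (11) and (16), the pair $(\alpha_j,\alpha_{j+1})$ enters window $j$ with value $(\alpha,0)+O(\varepsilon_j)$, for some bounded $\alpha$. Inside the window, (16) is a perturbed Euler scheme, with steps $\eta\gamma_{j,k}$, for
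$$\frac{d}{d\sigma}(P_1,P_2)=(-\bar P_1P_2,\ P_1^2).$$
The solution from $(\alpha,0)$ has constant norm and equals
$$P(\sigma)=\Big(\alpha\operatorname{sech}(|\alpha|\sigma),\ \frac{\alpha^2}{|\alpha|}\tanh(|\alpha|\sigma)\Big),$$
with $P=0$ if $\alpha=0$. The total Euler truncation error is $O(\sum_k\eta^2\gamma_{j,k}^2)=O(\varepsilon_j)$. The vector field is Lipschitz on bounded sets. So the discrete Gronwall inequality gives, throughout the window and at its exit,
$$\big|(\alpha_j,\alpha_{j+1})_k-P(\sigma_k)\big|\le C\varepsilon_je^{C\sqrt{\ell_j}}\le C2^{-\ell_j/2}. \tag{17}$$

Thus $|\alpha_j|^2+|\alpha_{j+1}|^2$ changes by $O(2^{-\ell_j/2})$ during window $j$. Before and after the windows in which it takes part, $|\alpha_j|^2$ changes by $O(\varepsilon_j)$, by (16). For each sign, $\sum_j|\alpha_j^\pm|^2$ therefore changes by $O(2^{-J/2})$ between $k_0$ and any $k\le k_1$. For large $J$, (11) now shows that (12) holds at $k_1$. Hence (12) holds up to time $1$. The same estimate gives $|\alpha_K^-|\le0.1$.

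By (6) and (12), all windows are completed when $\tau_k\ge\frac12$. Let $a_j$ be the value of $|\alpha_j^+|$ on entering window $j$, and let $a_K$ be the value of $|\alpha_K^+|$ on leaving the last window. Then $a_J\ge0.99-C\varepsilon_J$. As long as $a_j\ge\frac12$, (17) gives
$$a_{j+1}\ge a_j\tanh\big(c\sqrt{\ell_j}\big)-C2^{-\ell_j/2}\ge a_j-Ce^{-c\sqrt{\ell_j}}.$$
The total loss is at most $C\sum_{\ell\ge J}e^{-c\sqrt\ell}$. This is small for large $J$, **uniformly in the number of oscillators**. So for $\tau_k\ge\frac12$ we have $|A_K^+|\ge0.9$ and $|A_K^-|\le0.1$, which gives $|q_K|\ge\frac14$. The couplings are off at these times, and therefore
$$|\nabla_{z_K}U_m|=\kappa\nu^2\Omega_K|q_K|\ge\kappa2^{-J-2}\,2^m .$$
The bound on $\partial_uU_m$ follows from (14). The bound $\|w\|<2$ follows from Step 2 and $\sum_j|z_j|^2=O(\kappa^2)$. ∎

We can now state the main result. Put
$$\Delta=\frac{\min\{T,N^{s/(s+1)}\}}{T^2}.$$
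For the step size (3), with any fixed $h_0>0$, we have $\Delta\asymp N^{-s/(s+1)}$.

**Theorem 6.** *Fix a connected graph with $n\ge2$ nodes and an explicit RK integrator of order $s$. There are positive constants $c,\bar h,T_0,\mu,M,(\Lambda_d)$ with the following property. For every $N$ and $h\le\bar h$ with $T=1+Nh\ge T_0$, some instance of dimension $p\le2\log_2N$ satisfies Assumptions 1–4 and has*

*(i) consensus error*
$$\|\sqrt{\mathbf L}\mathbf x_k\|\ge c\Delta\qquad(N/2\le k\le N),$$
*(ii) distance to the optimum*
$$\|\mathbf x_k-\mathbf x^*\|\ge c\Delta\qquad(N/2\le k\le N),$$
*(iii) primal gap*
$$F(\mathbf x_N)-F(\mathbf x^*)\ge c\Delta .$$

*Proof.* Let $m=\lfloor\log_2\min\{T,N^{s/(s+1)}\}\rfloor$, which is large when $T_0$ is large. Since $\eta=h/T\le1/N$, condition (9) holds.

Apply Lemma 3 to $V=U_m/T^2$ with $b=1$, and call the result $\Psi$. It satisfies all hypotheses of Lemma 1, including the last, with constants independent of $N$ and $h$. By Proposition 5, the iterates see only $U_m/T^2$. For $k\ge N/2$ we have $\tau_k\ge\frac12$, so
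$$\|\nabla\Psi(w_k)\|\ge c2^m/T^2\ge c\Delta/2 .$$
Lemma 1 gives (i) and (ii) for every $|\xi|\le\varrho$.

For (iii), we choose $\xi$ opposite to the final force. The map $G(\xi)=\nabla_{z_K}U_m(w_N)$ is continuous and nowhere zero on the disc $|\xi|\le\varrho$. By Brouwer's theorem, some $\xi$ satisfies $\xi=-\varrho G(\xi)/|G(\xi)|$. For this choice,
$$-\langle w_0,\nabla U_m(w_N)\rangle=\varrho|G(\xi)|-\partial_uU_m(w_N)\ge c\varrho2^m-2 .$$
For large $T_0$ this is at least $c\varrho2^{m-1}$. Divide by $T^2$ and apply Lemma 1. ∎

**Corollary 7.** *For every large $T$, some instance of dimension $p\le2\log_2T$ satisfies Assumptions 1–4 with constants independent of $T$ and has the following property. Along the exact solution of (1), the consensus error and the distance to the optimum are at least $c/T$ on $[T/2,T]$, and the primal gap at time $T$ is at least $c/T$.*

*Proof.* Fix $m=\lfloor\log_2T\rfloor$ and apply Proposition 5 to Euler's method with $h=(T-1)/N$. The potential does not depend on $N$. Letting $N\to\infty$ gives the same gradient bounds for the exact solution, for every $|\xi|\le\varrho$. Now repeat the proof of Theorem 6. ∎

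Running cascades on several time scales also rules out choosing a good iterate.

**Theorem 8.** *In the setting of Theorem 6, with suitable constants, there is an instance of dimension $p\le2(\log_2N)^2$ that satisfies Assumptions 1–3 and for which (i) and (ii) hold for every $0\le k\le N$.*

*Proof.* Take $m$ as in Theorem 6. For $0\le l\le l_*=\lceil3m/5\rceil$, put
$$T_l=2^{-l}T,\qquad m_l=m-\lceil3l/2\rceil,\qquad R_l=1/(l+1).$$
Then $m_l\ge m/10-3\ge m_0$ for large $T_0$. Condition (9) holds for $m_l$, with initial time $1/T_l$ and step $h/T_l$. Extend $U_{m_l}$ by Lemma 3 with $b=4^{m_l}$, and set
$$\Psi(w^0,\dots,w^{l_*})=\sum_lR_l^2T_l^{-2}\,\tilde U_{m_l}(w^l/R_l).$$
The $d$-th derivative of term $l$ is at most $C_d(l+1)^{d-2}2^{-l}$ for $d\ge2$, which is summable. Start block $l$ at $R_l(1,0,\dots,0)$. Since $\sum_lR_l^2<4$, Lemma 1 applies.

The blocks evolve independently. If $T_l/2\le t_k\le T_l$, Proposition 5 shows that block $l$ has gradient norm at least
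$$\frac{cR_l2^{m_l}}{T_l^2}\ge\frac{c\,2^{l/2}}{2(l+1)}\cdot\frac{2^m}{T^2}\ge c'\Delta .$$
If $t_k\le T_{l_*}$, the clock of the last block contributes at least $R_{l_*}4^{l_*}/(2T^2)\ge c'\Delta$. These cases cover all $k$. ∎

We now compare these bounds with known rates. Dual gradient descent with step $\mu/\lambda$ has bounded iterates and $\|\nabla\varphi(\mathbf y_N)\|=O(1/N)$ [3]. By (2), its primal gap is also $O(1/N)$. This is better than the estimate $O(N^{-1/2})$ used for comparison in [1].

With the step size (3), the last RK iterate is therefore worse than dual gradient descent, in worst-case consensus error and primal gap, by a factor of at least order $N^{1/(s+1)}$. For $s\ge2$, its guarantee on the distance to the optimum remains the better one. For any other step size covered by Theorem 6, $T\le2N$ gives $\Delta\ge\frac14N^{-1-1/(s+1)}$.

## VI. Tail Averaging

In the hard instance, the large part of the gradient rotates quickly. The next theorem shows that the large part always cancels over time. Let $\bar{\mathbf x}_N$ be the mean of $\mathbf x_k$ over $N/2<k\le N$. Each node computes its part without communication.

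**Theorem 9.** *Under Assumptions 1–3, use the step size (3) with $h_0$ small enough for (4). Then, for large $N$,*
$$\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|+|F(\bar{\mathbf x}_N)-F(\mathbf x^*)|+\|\bar{\mathbf x}_N-\mathbf x^*\|^2\le CN^{-2s/(s+1)} .$$
*The first two terms attain this order on a family of scalar quadratic instances satisfying Assumptions 1–3 with fixed constants.*

*Proof.* The bound on the third term follows from $\|\mathbf x_k-\mathbf x^*\|=O(1/t_k)$.

Let $k>N/2$. By (4) and smoothness of $\varphi$, both $\mathbf v_{k-s}$ and $\nabla\varphi(\mathbf y_{k-s})$ are $O(1/T)$. In the variables $T\mathbf v$ and $T(\mathbf y-\mathbf y_{k-s})$, the field (1) and its derivatives are therefore uniformly bounded near the state at index $k-s$. In these variables, the next $s$ iterates are within $O(h^{s+1})$ of the exact solution through that state.

Let $d_0,\dots,d_s$ be the coefficients of the backward difference formula of order $s$ for a first derivative. Applying it to that solution and scaling back gives
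$$\frac1h\sum_{i=0}^sd_i\mathbf v_{k-i}=-\frac5{t_k}\mathbf v_k-4\nabla\varphi(\mathbf y_k)+O(h^s/T).$$
Since $\sum_id_i=0$, the sum equals $\mathbf p_k-\mathbf p_{k-1}$, where $\mathbf p_k=\sum_{i<s}(d_0+\dots+d_i)\mathbf v_{k-i}=O(1/T)$. Also $h^s=O(1/T)$. Thus
$$4h\sqrt{\mathbf L}\mathbf x_k=\mathbf p_{k-1}-\mathbf p_k+O(h/T^2). \tag{18}$$
Summing and using $Nh\asymp T$ gives $\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|=O(T^{-2})$.

Next, take the inner product of (18) with $\mathbf y_k$ and sum by parts. Since $\mathbf y_k=O(1)$ and $\mathbf y_k-\mathbf y_{k-1}=O(h/T)$, we obtain $h\sum_k\langle\mathbf y_k,\sqrt{\mathbf L}\mathbf x_k\rangle=O(1/T)$. Jensen's inequality and the two inequalities in (2) give $|F(\bar{\mathbf x}_N)-F(\mathbf x^*)|=O(T^{-2})$.

For sharpness, use Lemma 1 with $\Psi(u)=u^2/(2T^2)$ and $w_0=1$. By Lemma 4 and (6), the mean $a$ of the $u_k$ over $N/2<k\le N$ lies in $[0.9,1.1]$ for large $N$. Direct computation gives
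$$\|\sqrt{\mathbf L}\bar{\mathbf x}_N\|=\frac a{4\sqrt\lambda\,T^2},\qquad|F(\bar{\mathbf x}_N)-F(\mathbf x^*)|=\frac{a-a^2/2}{4\lambda T^2}.\qquad∎$$

## VII. Conclusions and Future Work

The square-root loss in the primal guarantees of [1] belongs to the heavy-ball ODE. It persists under exact integration and under uniform bounds on all higher dual derivatives, because resonances can carry energy from slow modes to fast ones. The worst-case rates of [1] are tight in $N$ for the last iterate, and a tail average squares the consensus and objective rates.

Our instances depend on the horizon, so they do not determine the asymptotic rate on one fixed problem. We have not optimized the constants or their dependence on the graph. We also leave open whether the lower bounds persist in fixed dimension, or under uniform analyticity bounds, which exclude our cutoff functions.
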